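# Global Convergence of Alpha-Divergence Variational Inference for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-divergences interpolate between the reverse and the forward Kullback–Leibler (KL) divergence and are widely used in variational inference. For $0<\alpha<1$, however, fitting a Gaussian is a non-convex problem. Existing guarantees are local or concern stationary points, and the standard unbiased gradient estimators degrade exponentially with the dimension. We show that the problem can be solved globally for every log-concave target, with no smoothness, strong convexity or symmetry assumption. The objective has exactly one stationary point. The classical moment-matching iteration reduces an initial gap $\Delta_0$ to $\varepsilon$ in $O(\alpha^{-2}(\Delta_0+\log(1/\varepsilon)))$ steps. The constant is independent of the dimension and of the target, and the order $\alpha^2$ of the rate is optimal. The Bures–Wasserstein gradient flow also converges from every initialization. Finally, for fixed $\alpha\in(0,1)$, a sampled version of the iteration finds a near-optimal Gaussian in polynomial time from evaluations of the unnormalized density. Under the same assumptions, the reverse KL divergence requires exponentially many evaluations.

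## 1 Introduction

Variational inference replaces a target density $p$ on $\mathbb R^d$, known up to a constant, by the closest member of a tractable family. The result depends on how closeness is measured. The reverse KL divergence is the usual choice, but it tends to underestimate the spread of the target. A standard alternative (Minka, 2005; Hernández-Lobato et al., 2016; Li and Turner, 2016) is to solve

$$
\min_{q\ \text{Gaussian}}\ D_\alpha(p\|q)=\frac{1}{\alpha(1-\alpha)}\Big(1-\int p^\alpha q^{1-\alpha}\Big),\qquad 0<\alpha<1. \tag{1}
$$

The limit $\alpha\to0$ gives $\mathrm{KL}(q\|p)$, the limit $\alpha\to1$ gives $\mathrm{KL}(p\|q)$, and $\alpha=1/2$ gives a multiple of the squared Hellinger distance.

Both endpoints are well understood. At $\alpha=1$, the minimizer has the mean and covariance of $p$. At $\alpha=0$, the objective is convex in the mean and the Cholesky factor when $p$ is log-concave (Challis and Barber, 2013). Global rates are known at this endpoint for smooth, strongly log-concave targets (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023).

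Between the endpoints there are two obstacles. First, the objective is non-convex even for a Gaussian target. Existing analyses give monotone decrease, convergence to stationary points, or local rates (Guilmeau et al., 2022; Daudel et al., 2023; Bertholom et al., 2024). Second, the standard unbiased gradient estimators have an exponentially small signal-to-noise ratio, even for factorized Gaussian targets (Geffner and Domke, 2021a). The usual biased estimators are observed to drift towards the reverse KL solution in high dimension (Geffner and Domke, 2021b). This leaves open whether the global minimizer of Eq. (1) can be found efficiently for a general class of targets.

We answer this question for all log-concave targets. Our contributions are as follows.

1. We prove that Eq. (1) has a unique stationary point. After the mean is minimized out, a monotone transform of the objective is strictly geodesically convex in the covariance (Theorem 1).
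2. We prove a gradient domination inequality whose constant depends only on $\alpha$. It gives global rates for moment matching (Theorem 2) and for the Bures–Wasserstein gradient flow (Corollary 1).
3. We show that the worst local contraction factor of moment matching, over all dimensions and all log-concave targets, lies between $1-\alpha^2$ and $1-\alpha^2/4$ (Theorem 3).
4. We give a polynomial-time algorithm that only evaluates the unnormalized density (Theorem 4).

## 2 Background

Throughout, $p\propto e^{-V}$ is a probability density with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex. We fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. Gaussians are non-degenerate and vectors are columns. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.1 Alpha-Divergences and Moment Matching

For $q=\mathcal N(m,\Sigma)$, define

$$
\Phi(q)=\Phi(m,\Sigma)=-\log\int p^\alpha q^\beta,\qquad R(q)=\frac{\Phi(q)}{\alpha\beta},\qquad \Delta(q)=R(q)-\inf R,
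$$

where the infimum is over Gaussians. The function $R\ge0$ is a rescaled Rényi divergence. Since $D_\alpha=(1-e^{-\Phi})/(\alpha\beta)$, the functions $D_\alpha$, $\Phi$ and $R$ have the same stationary points and minimizers, and $D_\alpha-\inf D_\alpha\le\Delta$. We measure errors by $\Delta$ because $D_\alpha$ can be nearly constant in high dimension.

The *tilted distribution* of $q$ is $\nu_q\propto p^\alpha q^\beta$. Let $Mq$ be the Gaussian with the mean and covariance of $\nu_q$. Given a scale matrix $S$ with $\Sigma=SS^T$, we standardize $x\sim\nu_q$ by setting

$$
z=S^{-1}(x-m),\qquad \mu=\mathbb E z,\qquad C=\operatorname{Cov}(z).
$$

The size of a moment-matching step is

$$
K(q)=\mathrm{KL}(Mq\|q)=\underbrace{\tfrac12|\mu|^2}_{K_1}+\underbrace{\tfrac12(\operatorname{tr}C-d-\log\det C)}_{K_2}. \tag{2}
$$

The quantities $\Phi$, $\Delta$ and $K$ are unchanged when the same invertible affine map is applied to $p$ and $q$. Differentiating under the integral gives

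$$
\nabla_m\Phi=-\beta S^{-T}\mu,\qquad \nabla_S\Phi=\beta S^{-T}(I-C-\mu\mu^T). \tag{3}
$$

Thus $q$ is stationary exactly when $Mq=q$. This condition leads to the iteration of Minka (2005),

$$
q_{t+1}\propto q_t^{1-\tau}(Mq_t)^\tau,\qquad 0<\tau\le1. \tag{4}
$$

Its monotonicity is known, and we use it in the following form.

**Lemma 1.** *For all Gaussians $q$ and $q'$,*

$$
R(q')\le R(q)-\frac1\alpha\big(K(q)-\mathrm{KL}(Mq\|q')\big).
$$

*Proof.* By Jensen's inequality, $\Phi(q')-\Phi(q)=-\log\mathbb E_{\nu_q}(q'/q)^\beta\le-\beta\,\mathbb E_{\nu_q}\log(q'/q)$. Since $\log(q'/q)$ is quadratic, we may replace $\nu_q$ by $Mq$ in the last expectation. ∎

### 2.2 Strongly Log-Concave Distributions

A density $\nu\propto e^{-W}$ is $\beta$-strongly log-concave if $W(z)-\beta|z|^2/2$ is convex. The standardized tilted distribution always has this property, because its potential is $\beta|z|^2/2+\alpha V(m+Sz)$. We use two published results about such densities.

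**Improved Lichnerowicz inequality** (Klartag, 2023). If $\nu$ has covariance $C$, then every smooth $f\in L^2(\nu)$ satisfies

$$
\operatorname{Var}_\nu f\le\sqrt{\|C\|/\beta}\ \ \mathbb E_\nu|\nabla f|^2. \tag{5}
$$

**Bochner's inequality and density** (see Cordero-Erausquin et al., 2004). Suppose $W$ is finite and smooth, and let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla W\cdot\nabla u$. Then every $u\in C_c^\infty(\mathbb R^d)$ satisfies

$$
\mathbb E_\nu(\mathcal Lu)^2\ge\mathbb E_\nu\|\nabla^2u\|_F^2+\beta\,\mathbb E_\nu|\nabla u|^2, \tag{6}
$$

and the functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2(\nu)$.

## 3 Geometry of the Alpha-Divergence Objective

This section first explains why the usual convexity arguments fail. We then identify a convex structure and make it quantitative.

### 3.1 An Illustrative Example

For $p=\mathcal N(0,1)$ and $q=\mathcal N(m,\sigma^2)$,

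$$
\Phi=\frac{\alpha\beta m^2}{2(\alpha\sigma^2+\beta)}+\frac12\log(\alpha\sigma^2+\beta)-\alpha\log\sigma. \tag{7}
$$

At $m=0$, this grows logarithmically in $\sigma$ as $\sigma\to\infty$, and logarithmically in $\sigma^{-2}$ as $\sigma\to0$. It is therefore not convex in the scale, the variance or the precision. For large fixed $m$, the first term also makes it non-convex in $\log\sigma$. So $\Phi$ is geodesically convex in neither the Bures–Wasserstein nor the Fisher–Rao geometry.

Minimizing over $m$ removes the first term, and the remainder is convex in $\log\sigma$. This observation extends to every log-concave target.

### 3.2 Eliminating the Mean

We equip positive-definite matrices with the affine-invariant metric (Bhatia, 2007). Its geodesics through $\Sigma=SS^T$ are

$$
\Sigma_t=Se^{tA}S^T,\qquad A=A^T,
$$

and they have speed $\|A\|_F$. Any two covariance matrices are joined by such a curve. Define $\Psi(\Sigma)=\min_m\Phi(m,\Sigma)$.

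The second derivative of $\Phi$ contains a negative term, given by the variance of a quadratic function under the tilted distribution. The next lemma controls this term.

**Lemma 2.** *For every Gaussian $q$, the number $s=\sqrt{\beta\|C\|}$ is less than $1$. For every symmetric $A$ and every $b\in\mathbb R^d$,*

$$
\beta\operatorname{Var}\Big(\tfrac12(z-\mu)^TA(z-\mu)+b^Tz\Big)\le\frac{s}{1+s}\operatorname{tr}(ACA)+|b|^2. \tag{8}
$$

An asymmetric target couples $A$ and $b$ through third moments. The right side of Eq. (8) has no cross term, so we will not need to know how the optimal mean moves with $\Sigma$.

**Proposition 1.** *For every $\Sigma$, the function $\Phi(\cdot,\Sigma)$ is strictly convex and has a minimizer $m(\Sigma)$, which depends smoothly on $\Sigma$. Along $\Sigma_t=Se^{tA}S^T$,*

$$
\frac{d}{dt}\Psi(\Sigma_t)\Big|_{0}=\frac\beta2\operatorname{tr}\big(A(I-C)\big),\qquad
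\frac{d^2}{dt^2}\Psi(\Sigma_t)\Big|_{0}\ge\frac\beta8\big(1-\beta\|C\|\big)\operatorname{tr}(ACA), \tag{9}
$$

*where $C$ is evaluated at $\mathcal N(m(\Sigma),\Sigma)$. In particular, $\Psi$ is strictly geodesically convex.*

**Theorem 1.** *For every log-concave $p$ and every $\alpha\in(0,1)$, Eq. (1) has exactly one stationary point $q_\star$, and it is the global minimizer. If the covariance is restricted to a nonempty closed geodesically convex set and the mean is free, the restricted problem has exactly one local minimizer, and it is global.*

The proofs are in Appendix A.

**Remark 1.** The second statement covers mean-field, block-diagonal and Kronecker-factored Gaussians, since each of these sets of covariances contains the geodesic between any two of its members.

### 3.3 Gradient Domination

The curvature bound in Eq. (9) degenerates as an eigenvalue of $C$ approaches $0$ or $1/\beta$. When $K(q)$ is small, however, $C$ is close to $I$ regardless of the target. This gives an inequality that contains no condition number.

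**Proposition 2.**

*(a) Every Gaussian $q$ satisfies*

$$
K(q)\ge\frac{\alpha^3}{70}\min\{\Delta(q),1\}.
$$

*(b) Suppose also that $V\in C^2$ and $\ell I\preceq\nabla^2V\preceq LI$ with $\ell>0$. Put $\kappa=L/\ell$ and $\mathcal C=\{\Sigma:\ell I\preceq\Sigma^{-1}\preceq LI\}$. If the covariance of $q$ lies in $\mathcal C$, then so does that of $Mq$, and*

$$
K(q)\ge\frac{\alpha^3}{9\kappa^3}\,\Delta(q).
$$

The proof is in Appendix B. It moves the mean to its optimal position, uses Eq. (8) to show that $C$ changes little on the way, and then applies Proposition 1.

## 4 Global Convergence: From Exact Iterations to Polynomial Time

We now apply Proposition 2 to moment matching, to gradient flows, and to a sampled algorithm. The proofs are in Appendices C and D.

### 4.1 Moment Matching

**Theorem 2.** *For every log-concave $p$ and every Gaussian $q_0$, the iterates of Eq. (4) satisfy*

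$$
\Delta(q_{t+1})\le\Delta(q_t)-\frac{\tau\alpha^2}{70}\min\{\Delta(q_t),1\}. \tag{10}
$$

*Hence $q_t\to q_\star$. For $\varepsilon\in(0,1)$, we have $\Delta(q_t)\le\varepsilon$ whenever*

$$
t\ge\frac{70}{\tau\alpha^2}\Big(\Delta(q_0)+\log\frac1\varepsilon\Big)+2.
$$

*Under the assumptions of Proposition 2(b), with $\Sigma_0\in\mathcal C$, we also have*

$$
\Delta(q_t)\le\Big(1-\frac{\tau\alpha^2}{9\kappa^3}\Big)^t\Delta(q_0).
$$

*Finally, for every log-concave $p$ and every Gaussian $q$, $\mathrm{TV}(q,q_\star)\le12\sqrt{\Delta(q)/\alpha}$.*

**Remark 2.** The minimum in Eq. (10) is necessary. In Eq. (7) with $m=0$, one undamped step maps $\sigma^{-2}$ to $\alpha+\beta\sigma^{-2}$. As $\sigma\to0$, the gap diverges while its one-step decrease tends to $\log(1/\beta)/(2\beta)$.

### 4.2 Sharpness of the Rate

Let $\rho(p)$ be the spectral radius of the Jacobian of $M$ at $q_\star$. For a Gaussian target, $\rho(p)=1-\alpha$, so one might suspect that the factor $\alpha^2$ in Eq. (10) is an artifact. The following theorem shows that it is the correct order.

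**Theorem 3.** *With the supremum over all dimensions and all log-concave targets,*

$$
1-\alpha^2\ \le\ \sup_{d,p}\rho(p)\ \le\ 1-\big(1-\sqrt{1-\alpha}\big)^2\ \le\ 1-\frac{\alpha^2}{4}.
$$

*For $\tau=1$, the coefficient $\alpha^2/70$ in Eq. (10) cannot be replaced by any number larger than $2\alpha^2$.*

For the Hellinger distance, the worst contraction factor therefore lies between $0.75$ and $0.915$. The slow targets concentrate near a paraboloid, which ties the mean in one direction to the variance in all the others.

### 4.3 Bures–Wasserstein Gradient Flows

Black-box variational inference follows the Euclidean gradient in $(m,S)$. Yi and Liu (2023, Lemma 1) show that when $(\nabla_SR)S^{-1}$ is symmetric, the map $S\mapsto SS^T$ sends this gradient to the Bures–Wasserstein gradient. By Eq. (3), their condition holds here. The following result thus covers both flows.

**Corollary 1.** *Let $(\dot m,\dot S)=-\nabla_{(m,S)}R$, with $S_0$ invertible. The solution exists for all $t\ge0$, $\sup_t\|\Sigma_t\|<\infty$, and*

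$$
\frac{d}{dt}\Delta(q_t)\le-\frac{\alpha}{140\,\|\Sigma_t\|}\min\{\Delta(q_t),1\}.
$$

*In particular $q_t\to q_\star$. The gradient flow of $D_\alpha$ follows the same curve and has the same limit.*

### 4.4 A Polynomial-Time Algorithm

We now assume only that $V$ can be evaluated, and we count evaluations and real arithmetic operations. Some information about the location and scale of the target is needed. For $B\ge2$, call $V$ *$B$-bounded* if a point $x_0$ is given such that

$$
V(x)\le\inf V+3d\ \text{ for }|x-x_0|\le1/B,\qquad \mathbb E_p|x-x_0|^2\le B^2.
$$

We use the following result on log-concave sampling (Lovász and Vempala, 2006; see also Kook and Vempala, 2025). Given an evaluation oracle for a $B$-bounded convex potential, one can draw a sample within total variation distance $\eta$ of the corresponding density in time $\operatorname{poly}(d,\log B,1/\eta)$.

> **Algorithm 1: Sampled moment matching**
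>
> **Input:** a Gaussian $q_0$, a number of steps $T$, and a batch size $N$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $N$ independent samples from the log-concave density $\nu_{q_t}\propto p^\alpha q_t^\beta$.
> 2. Let $q_{t+1}$ be the Gaussian with their empirical mean and covariance.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1/2)$.*

*(a) Let $\bar\Delta\ge\max\{\Delta(q_0),1\}$. With exact samples, there are choices*

$$
T=O\Big(\frac{\bar\Delta+\log(1/\varepsilon)}{\alpha^2}\Big),\qquad N=O\Big(\frac{d^2\log^5(T/\delta)}{\alpha^3\varepsilon}\Big),
$$

*with universal constants, for which $\Delta(q_T)\le\varepsilon$ with probability at least $1-\delta$.*

*(b) Given an evaluation oracle for a $B$-bounded convex $V$, one can compute a Gaussian $q$ with $\Delta(q)\le\varepsilon$, with probability at least $1-\delta$, in time polynomial in $d$, $\log B$, $1/\varepsilon$, $1/\delta$ and $1/(\alpha\beta)$.*

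**Remark 3.** Algorithm 1 samples from the tilted distribution and uses no importance weights. The signal-to-noise bounds of Geffner and Domke (2021a) concern estimators built from samples of $q$, so they do not apply to it.

The restriction to $\alpha>0$ is necessary. The next proposition is a simple version of the hidden-direction lower bound of Park et al. (2026). We include it to make the comparison under identical assumptions.

**Proposition 3.** *Let $d$ be large. Suppose that for every $\sqrt d$-bounded convex $V$, an algorithm returns with probability at least $1/2$ a Gaussian whose reverse KL divergence is within $1$ of the minimum. Then it needs more than $e^{d/16}$ evaluations of $V$ and $\nabla V$ in the worst case.*

## 5 Related Works

**Alpha-divergence variational inference.** The stationarity condition $Mq=q$ and Eq. (4) are due to Minka (2005). Daudel et al. (2023) prove monotonicity for a broad class of related updates. Guilmeau et al. (2022) interpret relaxed moment matching as a Bregman gradient method and study its convergence to stationary points. Bertholom et al. (2024) obtain asymptotic rates at local minimizers for exponential families. Margossian et al. (2025) analyze factorized approximations to Gaussian targets. Geffner and Domke (2021a) introduce a doubly reparameterized gradient estimator, which Yi and Liu (2023) extend to general $f$-divergences. To our knowledge, global guarantees for $0<\alpha<1$ and general log-concave targets were not previously available.

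**Gaussian variational inference with the reverse KL divergence.** Global rates are known in the Bures–Wasserstein geometry (Lambert et al., 2022; Diao et al., 2023) and in parameter space (Domke et al., 2023; Kim et al., 2026). An affine-invariant theory for smooth, strongly log-concave targets is developed in arXiv:2612.16109. These guarantees depend on curvature bounds for $V$. Park et al. (2026) prove a query lower bound of $\kappa^{1-o(1)}$ for this problem. Theorem 4 depends on the conditioning only through $\log B$.

**Gaussian measures of convex sets.** For centrally symmetric targets, the geodesic convexity of $\Psi$ follows from the (B) theorem of Cordero-Erausquin et al. (2004). Bobkov (2011) used that theorem to study the position in which a symmetric convex body has maximal Gaussian measure. Our proof of Lemma 2 is the $L^2$ argument of Cordero-Erausquin et al., with the mean of the gradient retained and with Klartag's inequality in place of the usual Poincaré inequality. Retaining the mean allows asymmetric targets. Klartag's inequality provides the uniform margin that the rates require.

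## 6 Discussion

For log-concave targets and $0<\alpha<1$, the best Gaussian approximation in $\alpha$-divergence is the only stationary point. Moment matching and gradient flow both converge to it, and it can be approximated in polynomial time.

Several questions remain. The initial gap is typically at least of order $d$, and we obtain an iteration count logarithmic in this gap only under the assumptions of Proposition 2(b). We have not optimized the polynomial in Theorem 4. Our rates concern full covariance matrices, and for structured families we prove uniqueness only. Finally, the argument uses the log-concavity of $p^\alpha q^\beta$ and does not cover general $f$-divergences.

# Appendix

## A The Landscape

### A.1 Smoothness and Compactness

A log-concave density is bounded and decays exponentially. Hence $p^\alpha$ is bounded and integrable, and $\Phi$ is smooth in $(m,\Sigma)$.

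We claim that the sublevel sets of $\Phi$ are compact within the non-degenerate Gaussians. For any measurable $E$, Hölder's inequality on $E$ and on $E^c$ gives

$$
\int p^\alpha q^\beta\le p(E)^\alpha+q(E^c)^\beta.
$$

Let $q_n$ leave every compact set. Every subsequence has a further subsequence of one of two kinds.

- $\lambda_{\min}(\Sigma_n)\to0$. Let $E_n$ be the slab about $m_n$ of half-width $\lambda_{\min}(\Sigma_n)^{1/4}$, normal to a bottom eigenvector. Then $q_n(E_n^c)\to0$. Also $p(E_n)\to0$, since $p$ is bounded and tight.
- Either $\lambda_{\max}(\Sigma_n)\to\infty$, or $\Sigma_n$ is bounded and $|m_n|\to\infty$. Then the $q_n$-mass of each fixed ball tends to zero. Take $E$ to be the complement of an arbitrarily large ball.

In both cases $\Phi(q_n)\to\infty$, which proves the claim.

### A.2 Proof of Lemma 2

The density of $z$ is proportional to $g(z)e^{-\beta|z|^2/2}$, where $g(z)=p(m+Sz)^\alpha$ is log-concave, bounded and integrable.

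**The strict bound $s<1$.** For a unit vector $v$, the density of $v^Tz$ is proportional to $h(t)e^{-\beta t^2/2}$, where

$$
h(t)=\int_{v^\perp}g(tv+y)e^{-\beta|y|^2/2}\,dy.
$$

The function $h$ is integrable, and it is log-concave by Prékopa's theorem. By the contraction theorem of Caffarelli (2000), $v^Tz$ has the law of $\mathcal T(X)$, where $X\sim\mathcal N(0,1/\beta)$ and $\mathcal T$ is nondecreasing and $1$-Lipschitz. With $X'$ an independent copy,

$$
v^TCv=\tfrac12\mathbb E\big(\mathcal T(X)-\mathcal T(X')\big)^2\le1/\beta.
$$

Equality would force $\mathcal T$ to be a translation. Then $\log h$ would be affine on $\mathbb R$, contradicting integrability. Thus $\beta\|C\|<1$.

**The variance bound.** First assume that $g$ is smooth and positive. Let $\varphi$ be the quadratic function in Eq. (8), and put $\lambda=\sqrt{\beta/\|C\|}$. For a random vector, $\operatorname{Var}$ denotes the sum of the coordinate variances. Applying Eq. (5) to each $\partial_iu$ in Eq. (6) gives

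$$
\mathbb E(\mathcal Lu)^2\ge(\lambda+\beta)\operatorname{Var}(\nabla u)+\beta|\mathbb E\nabla u|^2.
$$

Integration by parts and the Cauchy–Schwarz inequality give

$$
-\mathbb E[\varphi\,\mathcal Lu]=\mathbb E[\nabla\varphi\cdot\nabla u]\le\sqrt{\operatorname{Var}(\nabla\varphi)\operatorname{Var}(\nabla u)}+|\mathbb E\nabla\varphi|\,|\mathbb E\nabla u|.
$$

By the density of the functions $\mathcal Lu$,

$$
\operatorname{Var}\varphi=\sup_{u\in C_c^\infty}\Big\{-2\,\mathbb E[\varphi\,\mathcal Lu]-\mathbb E(\mathcal Lu)^2\Big\}\le\frac{\operatorname{Var}(\nabla\varphi)}{\lambda+\beta}+\frac{|\mathbb E\nabla\varphi|^2}{\beta}.
$$

Here $\operatorname{Var}(\nabla\varphi)=\operatorname{tr}(ACA)$, $\mathbb E\nabla\varphi=b$, and $\beta/(\lambda+\beta)=s/(1+s)$. This is Eq. (8).

For general $g$, convolve it with $\mathcal N(0,\eta I)$. The convolutions are smooth, positive, log-concave and uniformly bounded, and they converge to $g$ almost everywhere as $\eta\to0$. By dominated convergence all moments of $z$ converge, so Eq. (8) passes to the limit. ∎

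### A.3 Proof of Proposition 1

Along any smooth curve of Gaussians, write $l_t=\log q_t$. Then

$$
\frac{d}{dt}\Phi(q_t)=-\beta\,\mathbb E_{\nu_{q_t}}\dot l_t,\qquad
\frac{d^2}{dt^2}\Phi(q_t)=-\beta\,\mathbb E_{\nu_{q_t}}\ddot l_t-\beta^2\operatorname{Var}_{\nu_{q_t}}\dot l_t. \tag{11}
$$

Moving only the mean gives $\nabla_m^2\Phi=\beta S^{-T}(I-\beta C)S^{-1}$, which is positive definite by Lemma 2. The minimizer $m(\Sigma)$ exists by Appendix A.1 and is smooth by the implicit function theorem.

By affine invariance, assume $S=I$ and $m(I)=0$. Then $\mu=0$ by Eq. (3). Put $m_t=m(e^{tA})$ and $b=\dot m_0$, so that

$$
l_t(z)=-\tfrac12(z-m_t)^Te^{-tA}(z-m_t)-\tfrac t2\operatorname{tr}A+\text{const}.
$$

Its derivatives at zero are

$$
\dot l_0=\tfrac12z^TAz+b^Tz-\tfrac12\operatorname{tr}A,\qquad
\ddot l_0=-\tfrac12z^TA^2z-|b|^2+(\ddot m_0-2Ab)^Tz.
$$

The first formula in Eq. (9) follows. The last term of $\ddot l_0$ has mean zero, so Eq. (11) and Lemma 2 give

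$$
\frac{d^2}{dt^2}\Psi(\Sigma_t)\Big|_0=\beta\Big(\tfrac12\operatorname{tr}(ACA)+|b|^2-\beta\operatorname{Var}\dot l_0\Big)\ge\frac\beta2\,\frac{1-s}{1+s}\operatorname{tr}(ACA).
$$

Finally, $(1-s)/(1+s)\ge(1-s^2)/4=(1-\beta\|C\|)/4$. ∎

### A.4 Proof of Theorem 1

Both problems have global minimizers by Appendix A.1. At a stationary point, strict convexity in the mean gives $m=m(\Sigma)$, and $\Sigma$ is then stationary for $\Psi$. A strictly geodesically convex function has at most one stationary point.

A local minimizer of the restricted problem also satisfies $m=m(\Sigma)$. Since $m(\cdot)$ is continuous, $\Sigma$ is a local minimizer of $\Psi$ on the constraint set. Strict convexity along the geodesic from $\Sigma$ to a global minimizer shows that the two coincide. ∎

## B Gradient Domination

### B.1 Moving the Mean

Use coordinates in which $q=\mathcal N(0,I)$. Let $\bar z(y)$ and $C(y)$ be the mean and covariance of the tilted distribution of $\mathcal N(y,I)$. Consider

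$$
\dot y_t=r_t:=\bar z(y_t)-y_t,\qquad y_0=0,
$$

and write $C_t=C(y_t)$. Thus $r_0=\mu$ and $C_0=C$. By Eq. (3), this is the gradient flow of the strictly convex and coercive function $\Phi(\cdot,I)/\beta$. Hence $y_t\to m(I)$. We write $C_\infty=C(m(I))$.

**Lemma 3.** *Suppose that $\|C_t\|\le c$ for $0\le t<t_1\le\infty$, and that $\gamma:=1-\beta c>0$. Then*

$$
\|C_{t_1}-C_0\|_F\le\sqrt{2c/\gamma}\,|\mu|,\qquad \Phi(0,I)-\Phi(y_{t_1},I)\le\frac{\beta|\mu|^2}{2\gamma}.
$$

*Proof.* We may assume $\mu\ne0$. The tilted density depends on $y$ through the factor $e^{\beta y^Tz}$, so the Jacobian of $\bar z$ is $\beta C(y)$. With $D_t=I-\beta C_t\succeq\gamma I$, we get $\dot r_t=-D_tr_t$ and $0<|r_t|\le e^{-\gamma t}|\mu|$. Since $\frac d{dt}\Phi=-\beta|r_t|^2$, the second bound follows.

For symmetric $A$, put $\varphi_A=\frac12(z-\bar z)^TA(z-\bar z)$ and $w=\beta\operatorname{Cov}(\varphi_A,r_t^Tz)$, both under the tilted distribution at time $t$. Differentiating the covariance gives $\operatorname{tr}(A\dot C_t)=2w$.

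Apply Lemma 2 with $b=xr_t$. Use $s/(1+s)\le1/2$ and discard the nonnegative term $\beta\operatorname{Var}\varphi_A$. This gives

$$
2xw\le\tfrac12\operatorname{tr}(AC_tA)+x^2\,r_t^TD_tr_t\qquad\text{for all }x\in\mathbb R.
$$

Therefore $w^2\le\frac c2\|A\|_F^2\,r_t^TD_tr_t$. Taking the supremum over $\|A\|_F=1$,

$$
\|\dot C_t\|_F\le\sqrt{2c\,r_t^TD_tr_t}\le\sqrt{\frac{2c}{\gamma}}\ \frac{r_t^TD_tr_t}{|r_t|}=-\sqrt{\frac{2c}{\gamma}}\ \frac{d}{dt}|r_t|.
$$

Integration gives the first bound. ∎

We will also use the elementary inequality

$$
x-1-\log x\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad x>0. \tag{12}
$$

### B.2 Proof of Proposition 2(a)

The claim is immediate if $K\ge\alpha^3/70$, so assume $K<\alpha^3/70$. By Eq. (2), every eigenvalue of $C$ is then below $2$. Eq. (12) gives $\|C_0-I\|_F\le\sqrt{8K_2}<\alpha/2$.

**Step 1: the mean.** Take $c=1+\alpha/2$. Then $\gamma=\alpha(1+\alpha)/2\ge\alpha/2$ and $2c/\gamma\le4/\alpha$. Up to the first time at which $\|C_t-I\|_F=\alpha/2$, Lemma 3 and the Cauchy–Schwarz inequality give

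$$
\|C_t-I\|_F\le\sqrt{8K_2}+\sqrt{8K_1/\alpha}\le4\sqrt{K/\alpha}<\alpha/2.
$$

So no such time exists, and

$$
\|C_\infty-I\|_F^2\le\frac{16K}{\alpha}<\frac{\alpha^2}{4},\qquad \Phi(q)-\Psi(I)\le\frac{2\beta K}{\alpha}. \tag{13}
$$

**Step 2: the covariance.** Run the Riemannian gradient flow of $\Psi$ from $I$. It stays in a compact sublevel set and converges to the unique stationary point. Along the flow,

$$
\frac d{dt}|\operatorname{grad}\Psi|^2=-2\operatorname{Hess}\Psi(\operatorname{grad}\Psi,\operatorname{grad}\Psi)\le0.
$$

By Eq. (9), $|\operatorname{grad}\Psi|=\frac\beta2\|C-I\|_F$, with $C$ evaluated at the current covariance and its optimal mean. The bound $\|C-I\|_F\le\alpha/2$ therefore persists along the flow. It implies $1-\beta\|C\|\ge\alpha/2$ and $C\succeq I/2$, so the Hessian is at least $\alpha\beta/32$ there.

Consequently $|\operatorname{grad}\Psi|^2$ decays at least as fast as $e^{-\alpha\beta t/16}$, and

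$$
\Psi(I)-\min\Psi=\int_0^\infty|\operatorname{grad}\Psi|^2\,dt\le\frac{4\beta}{\alpha}\|C_\infty-I\|_F^2\le\frac{64\beta K}{\alpha^2}.
$$

Adding the second bound of Eq. (13) and dividing by $\alpha\beta$ gives $\Delta(q)\le66K/\alpha^3$. ∎

### B.3 Proof of Proposition 2(b)

By the Brascamp–Lieb and Cramér–Rao inequalities, a density whose potential has Hessian between $aI$ and $a'I$ has covariance between $I/a'$ and $I/a$.

For $\Sigma\in\mathcal C$, the potential of $\nu_q$ has Hessian $\beta\Sigma^{-1}+\alpha\nabla^2V$, which lies between $\ell I$ and $LI$. So $M$ preserves $\mathcal C$. Part (a) and Lemma 1 give $\Delta(M^tq)\to0$, and hence $M^tq\to q_\star$ by compactness. Thus the covariance $\Sigma_\star$ of $q_\star$ lies in $\mathcal C$. The set $\mathcal C$ is geodesically convex because the weighted matrix geometric mean is monotone in each argument (Bhatia, 2007).

For every mean and every $\Sigma\in\mathcal C$, the potential of $z$ has Hessian between $(\beta+\alpha/\kappa)I$ and $\kappa I$. Therefore

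$$
\kappa^{-1}I\preceq C\preceq cI,\qquad c=(\beta+\alpha/\kappa)^{-1}\in[1,\kappa],\qquad \gamma=1-\beta c=\frac{\alpha c}{\kappa}\ge\frac\alpha\kappa.
$$

Lemma 3 and Eq. (12) give

$$
\Phi(q)-\Psi(\Sigma)\le\frac{\beta\kappa K}{\alpha},\qquad
\|C_\infty-I\|_F^2\le\Big(\sqrt{4\kappa K_2}+\sqrt{4\kappa K_1/\alpha}\Big)^2\le\frac{8\kappa K}{\alpha}.
$$

By Eq. (9), $\Psi$ is geodesically strongly convex on $\mathcal C$ with modulus $\alpha\beta/(8\kappa^2)$. Applying this on the geodesic from $\Sigma$ to $\Sigma_\star$ yields

$$
\Psi(\Sigma)-\min\Psi\le\frac{4\kappa^2}{\alpha\beta}|\operatorname{grad}\Psi(\Sigma)|^2=\frac{\beta\kappa^2}{\alpha}\|C_\infty-I\|_F^2\le\frac{8\beta\kappa^3K}{\alpha^2}.
$$

Adding the two gaps and dividing by $\alpha\beta$ gives $\Delta(q)\le9\kappa^3K/\alpha^3$. ∎

## C Convergence Rates

### C.1 Proof of Theorem 2

The function $\mathrm{KL}(Mq_t\|\cdot)$ is convex in the natural parameters, and Eq. (4) averages these parameters. Hence $\mathrm{KL}(Mq_t\|q_{t+1})\le(1-\tau)K(q_t)$. Lemma 1 gives

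$$
\Delta(q_{t+1})\le\Delta(q_t)-\tau K(q_t)/\alpha.
$$

Proposition 2(a) now gives Eq. (10). The gap falls by $\tau\alpha^2/70$ per step until it is at most $1$, and contracts by the factor $1-\tau\alpha^2/70$ afterwards. This gives the iteration count. Compactness and Theorem 1 give $q_t\to q_\star$. Averaging precision matrices preserves $\mathcal C$, so Proposition 2(b) gives the second rate.

The total variation bound is trivial if $\Delta(q)>1$. Otherwise put $\Delta_t=\Delta(M^tq)$ and $k_t=K(M^tq)$. We have $\alpha^3\Delta_t/70\le k_t\le\alpha(\Delta_t-\Delta_{t+1})$. When $\Delta_t>0$, this implies

$$
\sqrt{k_t}\le\sqrt{\frac{70}{\alpha}}\,\frac{\Delta_t-\Delta_{t+1}}{\sqrt{\Delta_t}}\le2\sqrt{\frac{70}{\alpha}}\Big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\Big).
$$

When $\Delta_t=0$, also $k_t=0$. By Pinsker's inequality and the triangle inequality,

$$
\mathrm{TV}(q,q_\star)\le\sum_t\sqrt{k_t/2}\le\sqrt{140\,\Delta(q)/\alpha}.\qquad∎
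$$

### C.2 Proof of Theorem 3

**The Jacobian.** Use coordinates in which $q_\star=\mathcal N(0,I)$, and let $\nu=\nu_{q_\star}$. Choose an orthonormal basis $\psi$ of the centered polynomials of degree at most two in $L^2(q_\star)$, beginning with $z_1,\dots,z_d$. The remaining elements span the functions $\frac12(z^TAz-\operatorname{tr}A)$, whose squared norm is $\frac12\|A\|_F^2$.

Parameterize nearby Gaussians by $q_\eta\propto q_\star e^{\eta^T\psi}$. Since $\mathbb E_\nu\psi=0$,

$$
\mathbb E_{q_\eta}\psi=\eta+O(|\eta|^2),\qquad \mathbb E_{\nu_{q_\eta}}\psi=J\eta+O(|\eta|^2),\qquad J=\beta\operatorname{Cov}_\nu(\psi).
$$

So $J$ is the Jacobian of $M$, and

$$
\rho(p)=\sup_\varphi\frac{\beta\operatorname{Var}_\nu\varphi}{\operatorname{Var}_{q_\star}\varphi}, \tag{14}
$$

where $\varphi$ ranges over nonconstant polynomials of degree at most two.

**Upper bound.** At $q_\star$ we have $\mu=0$ and $C=I$. Lemma 2 then says that

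$$
J\preceq\operatorname{diag}(I_d,\theta I),\qquad \theta=\frac{2\sqrt\beta}{1+\sqrt\beta}<1.
$$

The upper-left block of $J$ is $\beta I_d$. Write $J=GG^T$, and split $G$ into the corresponding row blocks $G_1$ and $G_2$. These two facts imply

$$
G_1^TG_1+\theta^{-1}G_2^TG_2\preceq I,\qquad G_1^TG_1\preceq\beta I.
$$

Adding them with weights $\theta$ and $1-\theta$ gives $G^TG\preceq(\theta+(1-\theta)\beta)I$. Thus

$$
\rho(p)\le1-\alpha(1-\theta)=1-(1-\sqrt\beta)^2,
$$

and $1-\sqrt\beta\ge\alpha/2$.

**Lower bound.** Fix $a\in(\beta,1)$ and put $u=\sqrt{(1-a)/2}$. For $(x,y)\in\mathbb R\times\mathbb R^n$ and $k>0$, define

$$
\xi=\frac{|y|^2-n}{2\sqrt n},\qquad W=\frac{ax^2}{2}+\frac{|y|^2}{2}+k|\xi-ux|,\qquad \nu\propto e^{-W}.
$$

Since $|t|=2t_+-t$ and $(\xi-ux)_+$ is convex, the function

$$
W-\frac{ax^2}{2}-\Big(1-\frac k{\sqrt n}\Big)\frac{|y|^2}{2} \tag{15}
$$

is convex.

We take $n\to\infty$ and then $k\to\infty$. Without the factor $e^{-k|\xi-ux|}$, the pair $(x,\xi)$ converges in law to $\mathcal N(0,\operatorname{diag}(1/a,1/2))$ and has bounded fourth moments. The factor is positive, bounded and continuous. So the first two moments of $(x,\xi)$ under $\nu$ converge to those of the reweighted Gaussian. As $k\to\infty$, these converge to the moments of that Gaussian conditioned on $\xi-ux=0$. Under this conditional law, $x$ is centered with precision $a+2u^2=1$.

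Let $q$ be the Gaussian with the mean and covariance of $\nu$. By rotational symmetry, $y$ has mean zero and the covariance is $\operatorname{diag}(\sigma_x^2,\sigma_y^2I_n)$. In the iterated limit, $\sigma_x^2\to1$ and $\sigma_y^2=1+2\,\mathbb E_\nu\xi/\sqrt n\to1$. Hence, for large $k$ and then large $n$,

$$
a>\beta/\sigma_x^2,\qquad 1-k/\sqrt n>\beta/\sigma_y^2.
$$

By Eq. (15), $W+\beta\log q$ is then strongly convex. So $p\propto(\nu/q^\beta)^{1/\alpha}$ is a log-concave probability density. For this target $\nu_q=\nu$ and $Mq=q$, so $q=q_\star$ by Theorem 1.

Take $\varphi=x+2u\xi$ in Eq. (14). In the iterated limit,

$$
\operatorname{Var}_\nu\varphi\to(1+2u^2)^2,\qquad \operatorname{Var}_q\varphi=\sigma_x^2+2u^2\sigma_y^4\to1+2u^2.
$$

Thus $\sup_{d,p}\rho(p)\ge\beta(1+2u^2)=\beta(2-a)$. Letting $a\downarrow\beta$ gives $1-\alpha^2$.

**The coefficient in Eq. (10).** We have

$$
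\Phi(q_\eta)-\Phi(q_\star)=\beta\log\mathbb E_{q_\star}e^{\eta^T\psi}-\log\mathbb E_\nu e^{\beta\eta^T\psi}=\frac\beta2\eta^T(I-J)\eta+O(|\eta|^3),
$$

and $I-J\succ0$. As $\eta\to0$ along a top eigenvector of $J$, it follows that $\Delta(Mq_\eta)/\Delta(q_\eta)\to\rho(p)^2$. Any coefficient valid for all targets is therefore at most $1-(1-\alpha^2)^2\le2\alpha^2$. ∎

### C.3 Proof of Corollary 1

By Appendix A.1, the sublevel sets of $R$ are compact in the set of pairs $(m,S)$ with $S$ invertible. This gives global existence and bounds $\|\Sigma_t\|$.

Let $g^2=|\mu|^2+\|I-C-\mu\mu^T\|_F^2$. By Eq. (3), $|\nabla R|^2\ge g^2/(\alpha^2\|\Sigma\|)$. If $g\le1/4$, then $\|C-I\|_F\le5g/4<1/2$. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, Eq. (2) then gives $K\le2g^2$. In all cases, therefore,

$$
g^2\ge\min\Big\{\frac1{16},\frac K2\Big\}\ge\frac{\alpha^3}{140}\min\{\Delta,1\}.
$$

The differential inequality follows from $\frac d{dt}\Delta=-|\nabla R|^2$. Finally, $\nabla D_\alpha=e^{-\Phi}\nabla R$, and $e^{-\Phi(q_0)}\le e^{-\Phi}\le1$ along the curve. ∎

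## D Computational Complexity

### D.1 Proof of Theorem 4(a)

Condition on $q_t$, and use coordinates $w$ in which $Mq_t=\mathcal N(0,I)$. The samples $w_i$ are isotropic and log-concave. Define

$$
\zeta_i=(w_i,\ w_iw_i^T-I),\qquad \epsilon_t=\Big|\frac1N\sum_{i=1}^N\zeta_i\Big|,
$$

using the Euclidean and Frobenius norms.

Let $k\ge2$. Borell's lemma (Borell, 1974) states that $(\mathbb E|w|^k)^{1/k}=O(k)\,(\mathbb E|w|^2)^{1/2}$ for log-concave $w$. So $\|\zeta_i\|_{L^k}=O(k^2d)$. The $\zeta_i$ are independent and centered. Symmetrization, the Khintchine–Kahane inequality and Minkowski's inequality give

$$
\|\epsilon_t\|_{L^k}=O\big(\sqrt{k/N}\big)\,\|\zeta_1\|_{L^k}=O\big(k^{5/2}d/\sqrt N\big).
$$

Take $k=2+\log(T/\delta)$. By Markov's inequality and a union bound, a batch size of the stated order ensures that, with probability at least $1-\delta$,

$$
\epsilon_t^2\le\alpha^3\varepsilon/420\qquad\text{for all }t<T. \tag{16}
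$$

On this event, the empirical moments satisfy $|\hat m|\le\epsilon_t\le1/4$ and $\|\hat\Sigma-I\|_F\le5\epsilon_t/4$. Applying $x-1-\log x\le(x-1)^2$ to the eigenvalues of $\hat\Sigma^{-1}$ gives

$$
\mathrm{KL}(Mq_t\|q_{t+1})\le\tfrac12\|\hat\Sigma^{-1}\|\,|\hat m|^2+\tfrac12\|\hat\Sigma^{-1}-I\|_F^2\le3\epsilon_t^2.
$$

Lemma 1 and Proposition 2(a) now yield

$$
\Delta(q_{t+1})\le\Delta(q_t)-\frac{\alpha^2}{70}\Big(\min\{\Delta(q_t),1\}-\frac\varepsilon2\Big).
$$

Hence $\Delta(q_t)\le\bar\Delta$ throughout. The gap is at most $1$ after $\lceil140\bar\Delta/\alpha^2\rceil$ steps and remains so. From then on,

$$
\Delta(q_{t+1})-\varepsilon/2\le(1-\alpha^2/70)\big(\Delta(q_t)-\varepsilon/2\big).
$$

A further $\lceil70\alpha^{-2}\log(2/\varepsilon)\rceil$ steps suffice. ∎

### D.2 Proof of Theorem 4(b)

**Initialization.** Translate so that $x_0=0$, and take $q_0=\mathcal N(0,I/(2dB^2))$. By Markov's inequality, $q_0$ gives mass at least $1/2$ to the ball of radius $1/B$, and $p$ gives mass at least $3/4$ to the ball of radius $2B$. The latter implies $\sup p\ge\frac34(4B)^{-d}$.

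On the smaller ball, $p\ge e^{-3d}\sup p$ and $q_0\le(dB^2)^{d/2}$. Restricting $e^{-\Phi(q_0)}=\mathbb E_{q_0}(p/q_0)^\alpha$ to this ball gives

$$
\Delta(q_0)\le R(q_0)=O\Big(\frac{d\log(dB)}{\alpha\beta}\Big).
$$

We take $\bar\Delta$ of this order and apply part (a) with failure probability $\delta/2$. Both $T$ and $N$ are polynomial in the stated parameters.

**Size of the iterates.** As long as Eq. (16) has held, Lemma 1 gives $K(q_t)\le\alpha\Delta(q_t)\le\bar\Delta$. By Eq. (2), $|\mu|^2\le2\bar\Delta$, and the eigenvalues of $C$ lie in $[e^{-2\bar\Delta-1},\,4\bar\Delta+2]$. The empirical covariance is within a factor $2$ of the exact one, and the empirical mean is within one standard deviation of the exact one.

By induction, $|m_t|$, $\|\Sigma_t\|$, $\|\Sigma_t^{-1}\|$ and $\mathbb E_{\nu_{q_t}}|x|^2$ are all at most $\exp(O(T\bar\Delta+\log(dB)))$. Consider the potential of $\nu_{q_t}$,

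$$
U(x)=\alpha V(x)+\tfrac\beta2(x-m_t)^T\Sigma_t^{-1}(x-m_t).
$$

Since $\inf U\ge\alpha\inf V$, there is a known $H\ge B$, with $\log H$ polynomial, such that

$$
U(x)\le\inf U+H\ \text{ for }|x|\le1/H,\qquad \mathbb E_{\nu_{q_t}}|x|^2\le H^2.
$$

**Sampling.** A log-concave density at its mean is at least $e^{-d}$ times its supremum (Fradelizi, 1997). So the infimum of $U$ over $\{|x|\le H\}$ is at most $\inf U+d$. The truncated epigraph

$$
\{(x,h):|x|\le H,\ U(x)\le h\le U(0)+2H\}
$$

is convex and has a membership oracle. It has known inner and outer balls whose radii have ratio $\operatorname{poly}(H)$. Linear optimization over such a set takes time $\operatorname{poly}(d,\log H)$ (Grötschel et al., 1988). We thus find $x_1$ with $|x_1|\le H$ and $U(x_1)\le\inf U+d+1$.

By convexity, $U\le\inf U+d+2\le\inf U+3d$ on the ball of radius $H^{-2}$ about $(1-1/H)x_1$. The mean squared distance from this point under $\nu_{q_t}$ is at most $4H^2\le H^4$. Hence $U$ is $H^2$-bounded, and the sampler of Section 4.4 applies.

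Draw each sample to total variation accuracy $\delta/(2NT)$. The resulting run can be coupled to an exact run so that, with probability at least $1-\delta$, the two agree and Eq. (16) holds. We stop any run that exceeds the polynomial time budget valid on this event. ∎

### D.3 Proof of Proposition 3

Let $Q_0$ be the ball of radius $4\sqrt d$ about the origin. For a unit vector $v$, let $Q_v=Q_0\cap\{x:v^Tx\le2\sqrt d\}$. For $v$ a unit vector or zero, set

$$
V_v(x)=\tfrac12|x|^2+e^{4d}\operatorname{dist}(x,Q_v)^2.
$$

This potential is $1$-strongly convex with minimizer $0$, so the corresponding density has $\mathbb E|x|^2\le d$. It is therefore $\sqrt d$-bounded. Up to a constant, the reverse KL objective is

$$
F_v(q)=\mathrm{KL}(q\|\mathcal N(0,I))+e^{4d}\,\mathbb E_q\operatorname{dist}(x,Q_v)^2.
$$

The contraction $I-\frac12vv^T$ maps $Q_0$ into $Q_v$. For the image of $z\sim\mathcal N(0,I)$ under this map, the first term of $F_v$ is $\frac12(\log4-\frac34)<\frac13$. By Gaussian concentration, the second term is at most

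$$
e^{4d}\,\mathbb E(|z|-4\sqrt d)_+^2\le2e^{4d}e^{-9d/2}.
$$

Hence $\min F_v\le1$ for large $d$, and a successful output must satisfy $F_v(q)\le2$.

Draw $v$ uniformly from the sphere. The potentials $V_v$ and $V_0$ agree near the origin and near every $x$ with $v^Tx<|x|/2$. A fixed query therefore distinguishes them with probability at most $e^{-d/8}$. Fix the random seed of an algorithm that makes at most $e^{d/16}$ queries. With probability at least $1-e^{-d/16}$, its output on $V_v$ equals its output $q=\mathcal N(m,\Sigma)$ on $V_0$, which does not depend on $v$.

If $\mathrm{KL}(q\|\mathcal N(0,I))>2$, this output fails for every $v$. Otherwise $|m|\le2$, and only $O(1)$ eigenvalues of $\Sigma$ are below $0.9$. Then $v^T\Sigma v\ge0.8$ with probability $1-O(1/d)$. For such $v$,

$$
F_v(q)\ge e^{4d}\,q\big(v^Tx\ge2\sqrt d+1\big)\ge\exp\big(4d-2.5d-O(\sqrt d)\big)>2.
$$

The success probability, averaged over $v$ and the seed, thus tends to zero as $d\to\infty$. ∎
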